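\documentclass[a4paper,11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\Fq}{\mathbb{F}_q}
\newcommand{\cP}{\mathcal{P}}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\cork}{cork}
\DeclareMathOperator{\rad}{rad}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\bias}{bias}
\title{Non-existence and uniqueness of $\Fq$-linear MSRD codes with $2\times2$ blocks for $q\ge 11$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Maximum sum-rank distance (MSRD) codes are the codes meeting the Singleton bound in the sum-rank metric. With $t$ blocks of size $2\times2$ over $\Fq$, they exist whenever $t\le q-1$, while for intermediate minimum distances the counting bounds allow $t$ to be as large as $2q-3$.

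We close this gap for codes that are linear over the base field. If $q\ge11$ and $5\le d\le 2t-3$, then an $\Fq$-linear MSRD code with $t$ blocks of size $2\times 2$ and minimum distance $d$ exists if and only if $t\le q-1$. If in addition $d>q$, every such code is equivalent to a linearized Reed--Solomon code. We assume no linearity over $\mathbb{F}_{q^2}$ and no condition on the characteristic. The proof studies the determinants of the blocks as a system of quadratic forms on the code.
\end{abstract}

\section{Introduction}

In the sum-rank metric a word is a tuple of matrices, and its weight is the sum of their ranks. The Hamming metric and the rank metric are the two extreme cases. Codes meeting the Singleton bound in this metric are called MSRD, and the basic examples are the linearized Reed--Solomon (LRS) codes of Mart\'inez-Pe\~nas~\cite{MP18}. These have at most $q-1$ blocks, which raises the question of whether longer MSRD codes with square blocks exist.

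Byrne, Gluesing-Luerssen and Ravagnani~\cite{BGR} bounded the number of blocks by a packing argument. Abiad, Khramova, Polak and Zullo~\cite{AKPZ} approached the question with eigenvalue, linear programming and semidefinite bounds, and treated blocks of size $2\times2$ with minimum distance $d=3$ in closed form. For intermediate distances the packing bound permits up to $2q-3$ such blocks, and Fan~\cite{Fan} showed that non-negativity of the support distribution gives nothing more. Astore and Zullo~\cite[Conjecture 6.21]{AZ} proposed an analogue of the MDS conjecture. For $\mathbb{F}_{q^m}$-linear codes with $m\times m$ blocks, $m\ge2$, and with dimension and codimension at least $4$, it predicts $t\le q-1$; see also~\cite{MP26}. For the Hamming metric, see~\cite{Ball} and the recent preprint~\cite{MDS}.

We consider the spaces of~\cite[Section 5.1]{AKPZ}, that is, $t$ blocks of size $2\times2$, and codes that are only required to be $\Fq$-linear. For such codes, and for $q\ge11$, we prove the following.
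\begin{itemize}
\item If $5\le d\le2t-3$, an MSRD code exists if and only if $t\le q-1$ (Corollary~\ref{cor:length}). This includes the square-block prediction of Astore and Zullo for $m=2$ and $q\ge 11$.
\item If $2\lfloor q/2\rfloor<d\le 2t-3$, every MSRD code is equivalent to an LRS code (Theorem~\ref{thm:main}). For odd $q$ and $5\le d\le 2t-3$, it follows that the LRS codes are the only MSRD codes with $q-1$ blocks (Corollary~\ref{cor:unique}).
\item If $d=2t-3$, then $t\ge(q+3)/2$ forces an MSRD code to be LRS, and this threshold is sharp for odd $q$ (Theorem~\ref{thm:four} and Remark~\ref{rem:sharp}).
\end{itemize}

The determinant of each block is a quadratic form on the code, and the MSRD property prevents many of these forms from vanishing together. We show that some linear combination of them must then have rank two, and we use such combinations to recover the polynomial structure of the code. Classifying a small dimension first and gluing shortenings afterwards is a classical strategy for arcs; see~\cite{BL}. Low-rank combinations of quadrics also drive the Sylvester--Gallai theorems of Shpilka~\cite{Sh}, although we do not use those results.

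\paragraph{Structure of the paper.}
Section~\ref{sec:prelim} fixes notation and recalls the known bounds. Section~\ref{sec:norm} produces the combinations of rank two. Section~\ref{sec:four} classifies long codes of dimension eight, and Section~\ref{sec:main} extends the classification to higher dimensions. Section~\ref{sec:end} lists the cases left open.

\section{Preliminaries and existing bounds}\label{sec:prelim}

We write $M=\Fq^{2\times2}$ and $K=\mathbb{F}_{q^2}$. For $z\in K$ we put $\bar z=z^q$, $N(z)=z\bar z$ and $\Tr(z)=z+\bar z$. Linearity and dimension always refer to $\Fq$, and $\propto$ means equality up to a non-zero constant.

\subsection{Sum-rank-metric codes and known bounds}

The \textbf{sum-rank} of $(X_1,\dots,X_t)\in M^t$ is $\sum_i\rk X_i$. A linear code $C\subseteq M^t$ with minimum distance $d$ satisfies $\dim C\le 2k$, where
\[k=2t-d+1,\]
and it is \textbf{MSRD} if equality holds. Two codes are \textbf{equivalent} if they differ by a rank-preserving linear bijection of $M$ in each block.

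\begin{theorem}[{see \cite[Theorems VI.1 and VI.12]{BGR} and \cite[Corollary 6.2]{Fan}}]\label{thm:known}
Let $C\subseteq M^t$ be a linear MSRD code of dimension $2k$, with $2\le k\le 2t-2$. Then its trace dual is MSRD of dimension $2(2t-k)$, and
\[t\le q-1+\left\lfloor\frac{\min\{k,2t-k\}-1}{2}\right\rfloor.\]
\end{theorem}

For $d=3$ this excludes $t\ge q$, as does the Ratio-type bound of~\cite[Theorem 5.1]{AKPZ}. (The range $t\ge q-1$ in~\cite[Corollary 5.3]{AKPZ} should read $t\ge q$, since LRS codes exist for $t=q-1$.)

\subsection{Quadratic forms}

We use the classification of quadratic forms over $\Fq$ and the Chevalley--Warning theorem~\cite[Chapter 6]{LN}. By the latter, $j$ quadratic forms in more than $2j$ variables have a common non-trivial zero.

The \textbf{radical} $\rad G$ of a quadratic form $G$ on $V$ consists of the zeros of $G$ that are orthogonal to $V$ under the polar form. The \textbf{rank} of $G$ is the codimension of $\rad G$. For a subspace $R$, let $Q(V/R)$ be the space of forms whose radical contains $R$. A \textbf{norm form} is a form $N\circ\ell$ with $\ell\colon V\to K$ linear and surjective; its zero set equals its radical. Any other form of rank at most $2$ vanishes on a hyperplane. We call a form of rank $3$ a \textbf{cone}, and reserve the word \textbf{hyperbolic} for hyperbolic forms of rank $4$.

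Let $\psi$ be a non-trivial additive character of $\Fq$, and let $\bias(G)$ be the average of $\psi(aG(v))$ over $a\in\Fq^*$ and $v\in V$. It equals $0$ for odd rank and $\pm q^{-j}$ for rank $2j$. Norm forms have bias $-1/q$, and all other forms have bias at least $-1/q^2$.

The next lemma is part of the classical theory of pencils; cf.~\cite{BH}.

\begin{lemma}\label{l:pencil}
Consider a pencil of quadratic forms on $\Fq^4$ without a common non-trivial zero. Suppose it has $h$ hyperbolic members and $c$ cones, with $h+c>0$. In suitable coordinates $(r,s)\in K^2$ its members are
\[N(r)+g(s)-xN(s)\quad(x\in\Fq)\qquad\text{and}\qquad -N(s)\quad(x=\infty),\]
and one of the following holds.
\begin{itemize}
\item[(i)] The pencil contains two norm forms, $h=q-1$, and we may take $g=0$.
\item[(ii)] The pencil contains one norm form, $2h+c=q-1$, and $c\le2$.
\end{itemize}
\end{lemma}

\begin{proof}
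By Chevalley--Warning no member vanishes on a hyperplane. Each member is therefore hyperbolic, elliptic of rank $4$, a cone or a norm form, with $(q+1)^2$, $q^2+1$, $q^2+q+1$ or $q+1$ projective zeros, respectively. These zero sets partition $\mathrm{PG}(3,q)$. Hence $2h+c=\nu(q-1)$, where $\nu$ is the number of norm forms. Since $0<h+c\le q+1-\nu$, we get $\nu\in\{1,2\}$, and $\nu=2$ forces $h=q-1$.

Choose a norm form and a second member, the latter a norm form if possible. The second member is anisotropic on the radical of the first, and splitting off this radical orthogonally gives the coordinates. Finally, $g-xN$ is degenerate for at most two values of $x$.
\end{proof}

\begin{lemma}\label{l:witt}
Let $n_1,\dots,n_j$ be norm forms on $V$, and let $e$ be the codimension of $\bigcap_a\rad n_a$. If $\sum_an_a=0$, then $e\le2\lfloor j/2\rfloor$. If $\sum_an_a$ is hyperbolic, then $e\le2\lfloor j/2\rfloor+2$.
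\end{lemma}

\begin{proof}
Write $n_a=N\circ\ell_a$. In the first case, $(\ell_1,\dots,\ell_j)$ maps $V$ onto a totally singular subspace of an orthogonal sum of $j$ anisotropic planes, whose Witt index is $2\lfloor j/2\rfloor$. In the second case, adjoin a hyperbolic $4$-space, which raises the index by $2$.
\end{proof}

\subsection{Systems and shortening}

Put $\cork X=2-\rk X$. Linear MSRD codes of dimension $2k$ are precisely the images of the following objects.

\begin{definition}
A \textbf{$k$-system} is a space $V$ of dimension $2k$ together with linear maps $X_1,\dots,X_t\colon V\to M$, called \textbf{blocks}, such that $2t\ge k$ and
\[\sum_i\cork X_i(v)\le k-1\qquad\text{for all }v\ne0.\]
We write $D_i=\det\circ X_i$ and $L_i=\ker X_i$. The span of $\{D_i:i\in J\}$ is $\Lambda_J$, and the span of all $D_i$ is $\Lambda$.
\end{definition}

A \textbf{line} is a $2$-dimensional space of singular matrices in $M$. The lines form two \textbf{rulings} of $q+1$ lines each, and each ruling covers all singular matrices. Lines of the same ruling are complementary, while lines of different rulings meet non-trivially. For a line $u$ in block $j$ we put $V_u=X_j^{-1}(u)$.

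To \textbf{shorten} $V$, we require some blocks to lie on a prescribed line (weight $1$) or to vanish (weight $2$). Conditions of total weight $k$ leave only the zero vector. Hence conditions of total weight $w\le k$ have codimension exactly $2w$, and they define a $(k-w)$-system on the untouched blocks, provided enough blocks remain. In particular:
\begin{itemize}
\item if $k\ge2$, then $D_i$ is hyperbolic with radical $L_i$, and $V_u+V_{u'}=V$ for distinct lines $u,u'$ of one ruling of a block;
\item if $k=3$, a combination of $D_i$ and $D_j$ with non-zero coefficients is non-degenerate on $L_i\oplus L_j$, so its rank is at least $4$;
\item if $k\ge4$, such a combination has rank $8$, so every non-trivial combination of at most three determinants has rank at least $4$.
\end{itemize}

\begin{lemma}\label{l:cw}
Let $V$ be a $k$-system, $J$ a set of at least $k$ blocks, and $U\subseteq V$ a subspace. Then $\dim(\Lambda_J|_U)\ge\frac12\dim U$. In particular, any $k$ determinants are linearly independent, and a non-trivial combination of them with rank at most $2$ is a norm form.
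\end{lemma}

\begin{proof}
The forms in $\Lambda_J$ have no common non-trivial zero, so Chevalley--Warning gives the inequality. For the rest, take $U$ to be a hyperplane.
\end{proof}

\subsection{Linearized Reed--Solomon codes}

For $v=(f,g)\in K[x]^2$ put $P_v=f\bar f-xg\bar g\in\Fq[x]$, where the bar acts on coefficients. The two terms have degrees of different parity, so $P_v\ne0$ for $v\neq0$, and
\[\cP_k=\{v\in K[x]^2:\deg P_v<k\}\]
is a subspace of dimension $2k$. Choose distinct $a_1,\dots,a_t\in\Fq^*$ and $\theta_i\in K$ with $N(\theta_i)=a_i$. The \textbf{LRS code}~\cite{MP18} sends $v\in\cP_k$ to the tuple of maps $z\mapsto f(a_i)z+g(a_i)\theta_i\bar z$ on $K$. The $i$-th map has determinant $P_v(a_i)$, and its corank is at most the multiplicity of $a_i$ as a root of $P_v$. Hence the code is MSRD for $k\le 2t$.

A $k$-system $V$ with $k\ge2$ is \textbf{LRS} if it has a \textbf{presentation}. This consists of an isomorphism $V\cong\cP_k$, distinct \textbf{points} $a_i\in\Fq^*$ and \textbf{constants} $c_i\in\Fq^*$ such that
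\[c_iD_i(v)=P_v(a_i).\]
Then $X_i(v)$ is an invertible linear function of $(f(a_i),g(a_i))$, and the code is equivalent to an LRS code. Rescaling the variable and $g$, or reversing the polynomials, changes the points by a map $x\mapsto cx^{\pm1}$, and every such map arises in this way. The coefficients $n_0$ and $n_\infty$ of $x^0$ and $x^{k-1}$ in $P_v$ are norm forms.

On a shortening with weights $w_j$, the polynomial $P_v$ is divisible by $\prod_j(x-a_j)^{w_j}$. Dividing by this product gives the \textbf{reduced polynomial}, and corresponding \textbf{reduced constants} on the untouched blocks.

\begin{lemma}\label{l:lrs}
\begin{itemize}
\item[(a)] Let $V$ be an LRS $k$-system. On a shortening of weight $k-1$, the forms $n_0$ and $n_\infty$ are anisotropic. On a shortening of weight $k-2$, the reduced polynomial is a pencil of type (i) whose norm forms are the restrictions of $n_0$ and $n_\infty$.
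\item[(b)] Let $W$ be a $k$-system with $k\ge2$ and at least $k/2+2$ blocks that arises in two ways as a (possibly trivial) shortening of an LRS system. Then the two families of points on its blocks differ by a map $x\mapsto cx^{\pm1}$. If they coincide, the reduced constants are proportional.
\end{itemize}
\end{lemma}

\begin{proof}
(a) For $v\ne0$ the reduced polynomial is non-zero, of degree $0$ and at most $1$, respectively. Its extreme coefficients are non-zero multiples of $n_0$ and $n_\infty$. In the second case their zero sets are subspaces of codimension at most $2$ in a $4$-space and meet trivially, so they are complementary.

(b) Any three blocks are untouched by some shortening of $W$ of weight $k-2$. By (a), we obtain two parametrizations of one pencil, both placing its norm forms at $0$ and $\infty$. So the points of these three blocks differ by a map $x\mapsto cx^{\pm1}$. Such a map is determined by its values at two points with distinct squares, so one map works for all blocks. If the points coincide, the two linear parametrizations agree projectively at three points. They are then proportional, and so are the constants of any three blocks.
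\end{proof}

\section{Norm forms among the block determinants}\label{sec:norm}

From now on we assume $q\ge11$. We say that a quadratic form $G$ on a system $V$ \textbf{serves} a line $u$ if $G|_{V_u}$ is a norm form. The plan is to find one form that serves a whole ruling.

\begin{lemma}\label{l:serve}
Let $V$ be a $k$-system with $k\ge3$, and let $G$ serve exactly $m\ge2$ lines of a ruling of block $j$.
\begin{itemize}
\item[(a)] The set $Z=\{v\in L_j:G(v)=0\}$ is a subspace of $\rad G$, of codimension at most $2$ in $L_j$.
\item[(b)] If $m=q+1$, then $G+\lambda D_j$ is a norm form for some $\lambda\in\Fq$.
\item[(c)] Suppose $m\le q$ and $G$ is a combination of $k-1$ determinants other than $D_j$. Then either $Z$ has codimension $2$ in $L_j$ and $m=2$, or $Z$ has codimension $1$ and $m\le4$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) We have $Z=L_j\cap\rad(G|_{V_u})$ for each served line $u$, and two such spaces $V_u$ span $V$.

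(b) The indicator function of $\{D_j=0\}$ is $\sum_u1_{V_u}-q1_{L_j}$, with $u$ running over the ruling. Therefore
\[\frac1q\sum_\lambda\bias(G+\lambda D_j)=\frac1{q^2}\sum_u\bias(G|_{V_u})-\frac1{q^3}\bias(G|_{L_j})\le-\frac{q+1-1/q}{q^3}<-\frac1{q^2}.\]

(c) By Lemma~\ref{l:cw} applied to $V_u$, the form $G$ serves $u$ exactly when it has rank at most $2$ on $V_u/Z$. If $Z=L_j$, this holds for every $u$, which is excluded. Parametrize the ruling by $u\in\mathrm{PG}(1,q)$, with a basis of each line depending linearly on $u$. If $Z$ has codimension $1$, the condition is that the half-discriminant of a ternary form vanishes, which is a quartic equation in $u$. If $Z$ has codimension $2$, split off the anisotropic plane $L_j/Z$ orthogonally. The condition is then that the remaining form vanishes on $u$, which is a system of quadratic equations in $u$. In both cases some $u$ is not a solution, and the bounds follow.
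\end{proof}

\begin{proposition}\label{p:three}
In a $3$-system, the span of any three determinants contains a norm form.
\end{proposition}

\begin{proof}
Suppose $\Lambda_{\{1,2,3\}}$ contains none. Put $L=L_3$. This space has dimension $2$, and $D_1$ and $D_2$ are anisotropic on it. By Lemma~\ref{l:pencil} applied to $V_u$, every line $u$ of block $3$ is served by a member $H$ of the pencil $\langle D_1,D_2\rangle$ other than $D_1$ and $D_2$. The restriction $H|_L$ is anisotropic, of rank $1$ or zero. By Lemma~\ref{l:serve}, $H$ then serves at most $2$, $4$ or $1$ lines of each ruling, respectively.

\emph{Case 1: $D_1|_L$ and $D_2|_L$ are independent.} Let $a$ members be anisotropic on $L$, and let $\delta$ members have rank $1$ on $L$. Each point of $\mathrm{PG}(L)$ is a zero of exactly one member, so $2a+\delta=q+1$; moreover $\delta\le2$. The anisotropic members serve at most $2(a-2)=q-3-\delta$ lines of a ruling, so the members of rank $1$ serve at least $4+\delta$. Hence $\delta=2$, $q$ is odd, and each of these two members $H_1,H_2$ serves at least two lines.

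By Lemma~\ref{l:serve}(a), $L$ has a basis $r_1,r_2$ with $r_i\in\rad H_i$. The vectors that are $H_1$-orthogonal to $r_2$ and $H_2$-orthogonal to $r_1$ form a complement $L'$ of $L$, which is orthogonal to $L$ for the whole pencil. A member that is anisotropic on $L$ and serves $u$ must vanish on $V_u\cap L'$. Such members serve at least $q-7\ge3$ lines of each ruling, so at least two different members occur for each ruling. We can thus choose lines of opposite rulings served by two different members of this kind. Their intersection gives a non-trivial common zero of $D_1,D_2,D_3$ in $L'$, a contradiction.

\emph{Case 2: a member $H_0$ vanishes on $L$.} Write $V=L\perp L'$ with respect to $D_1$, and identify $L$ with $K$ and $L'$ with $M$. Then
\[D_1(y,X)=N(y)+h_1(X),\qquad H_0(y,X)=\Tr\bigl(y\,\overline{b(X)}\bigr)+h_0(X),\]
with $b$ linear. As $D_1$ is hyperbolic, $h_1$ is a norm form with zero set $L_1$. In particular $h_1(X)\neq0$ when $\rk X=1$. Put $\Psi(s,X)=s^2h_1(X)+sh_0(X)-N(b(X))$. For $s\ne0$,
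\[H_s:=H_0+sD_1=sN\bigl(y+b(X)/s\bigr)+\Psi(s,X)/s.\]
So if $H_s$ serves a line, then $\Psi(s,\cdot)$ vanishes on it. This also holds for $s=0$, because $b$ then vanishes on the line.

Let $u$ and $w$ run over the two rulings, and choose members $H_{s(u)}$ and $H_{s'(w)}$ serving them. The functions $s$ and $s'$ take each value at most twice, and the value $0$ at most once. Let $X(u,w)$ span $u\cap w$, bilinearly in $u$ and $w$. One root of $\Psi(\cdot,X(u,w))$ is $s(u)$, and the other is
\[\varphi_u(w)=-\frac{h_0(X(u,w))}{h_1(X(u,w))}-s(u),\]
a ratio of binary quadratic forms in $w$. We have $\varphi_u(w)=s'(w)$ whenever $s'(w)\ne s(u)$. Any two of the functions $\varphi_u$ therefore agree at $q-3\ge5$ points or more, and so they agree everywhere. For each $w$ there is some $u$ with $s(u)\ne s'(w)$. It follows that $s(u)$ and $s'(w)$ are the two roots, counted with multiplicity, for all $u$ and $w$.

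Both $s$ and $s'$ take at least $q/2$ values in $\Fq^*$, so they share a non-zero value $s_0$. For the corresponding $X=X(u,w)$, the root $s_0$ is double, and hence $s_0^2h_1(X)=-N(b(X))$. Then $(-b(X)/s_0,X)$ is a common zero of $D_1$, $H_{s_0}$ and $D_3$, a contradiction.
\end{proof}

\begin{proposition}\label{p:four}
In a $4$-system, the span of any four determinants contains a norm form.
\end{proposition}

\begin{proof}
By Proposition~\ref{p:three}, each line of a fixed ruling of block $4$ is served by some $G=\gamma_1D_1+\gamma_2D_2+\gamma_3D_3$. By Lemma~\ref{l:serve}(b), it suffices to show that one $G$ serves them all. Suppose not.

In the projective plane with coordinates $\gamma$, the determinants of the polar form of $G$ on $V$ and on $L_4$ define curves $\Gamma$ and $\Gamma'$ of degrees $8$ and $4$. On the line $\gamma_3=0$ the equation of $\Gamma$ is $\gamma_1^4\gamma_2^4=0$. The curve $\Gamma'$ avoids the coordinate points, because $L_4$ is a $2$-system. The curves thus have no common component, and by B\'ezout's theorem their intersection numbers add up to $32$. We use the standard properties of these numbers~\cite[Section 3.3]{Ful}.

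If $G$ serves a line, its polar form has corank at least $2$ on $V$ and on $L_4$. Both curves are then singular at $G$, and the intersection number there is at least $4$.

If $G$ serves at least two lines, take $Z$ as in Lemma~\ref{l:serve} and put $z=\dim Z\in\{2,3\}$. Expand both determinants at $G$ in a variable form $G'$. As $Z\subseteq\rad G$, neither expansion has terms of degree below $z$. Both parts of degree $z$ are scalar multiples of the determinant of the polar form of $G'$ on $Z$. After subtracting a multiple of one local equation from the other if necessary, one of them vanishes to order at least $z+1$. The intersection number is therefore at least $z(z+1)$.

By Lemma~\ref{l:serve}(c), a form serving $m$ lines contributes at least $3m$ in every case. Hence $3(q+1)\le32$, contrary to $q\ge11$.
\end{proof}

\section{Long codes of dimension eight}\label{sec:four}

\subsection{Blocks that form a pencil}

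Let $V$ be a $k$-system with $k\in\{3,4\}$, and let $R\subseteq V$ have dimension $4$. A set $I$ of at least $k$ blocks is \textbf{aligned on $R$} if $\Lambda_I$ has dimension at most $2$ modulo $Q(V/R)$. By Lemma~\ref{l:cw} the dimension is then exactly $2$, and restriction identifies this quotient with a pencil on $R$ without common non-trivial zeros.

Suppose this pencil has a hyperbolic member or a cone. Write $V=R\oplus Y$, and take the coordinates $(r,s)$ of Lemma~\ref{l:pencil} on $R$. Translating $r$ and $s$ by linear functions of $y\in Y$, we remove the cross terms in $r,y$ at $x=0$ and those in $s,y$ at $x=\infty$. Modulo $Q(V/R)$, the members become
\[E(x)=N(r)+x\Tr(r\bar\alpha)+g(s)-xN(s)-\Tr(s\bar\beta),\]
where $\alpha,\beta\colon Y\to K$ are linear. If $D_i|_R$ is non-degenerate, with parameter $x_i$, then $D_i$ vanishes on the orthogonal complement of $R$. Completing squares gives
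\begin{equation}\label{eq:normal}
D_i\propto E(x_i)+x_i^2N(\alpha)+g_i(\beta)
\end{equation}
for some quadratic form $g_i$ on $K$. In type (i) this reads
\begin{equation}\label{eq:cubic}
D_i\propto P(x_i),\qquad P(x)=N(\beta+xs)-xN(r+x\alpha).
\end{equation}
If two blocks are non-degenerate on $R$, then $(\alpha,\beta)$ is injective, because $L_i\cap L_j=0$.

\begin{lemma}\label{l:product}
In type (i), suppose more than $(q-1)/2$ blocks are non-degenerate on $R$, with distinct parameters. If $\alpha(y)\beta(y)\ne0$, then some vector in $y+R$ has total corank at least $3$ on these blocks.
\end{lemma}

\begin{proof}
Let $A\subseteq\Fq^*$ be the set of parameters, and put $\lambda=N(\beta)/N(\alpha)$. Pick $x_3\in A$ with $x_3^3\ne\lambda$. The sets $A$ and $\lambda x_3^{-1}A^{-1}$ meet, so $\lambda=x_1x_2x_3$ with $x_1,x_2,x_3\in A$ not all equal.

If two of them coincide, say $x_1=x_2$, take $r=-x_1\alpha$ and $s=-\beta/x_1$. The block at $x_1$ vanishes, and $P(x)=(x-x_1)^2\bigl(N(\beta)/x_1^2-xN(\alpha)\bigr)$ vanishes at $x_3$. If they are distinct, Chevalley--Warning gives a non-zero vector of $R+\langle y\rangle$ with $P(x_1)=P(x_2)=0$. It is not in $R$, so we may scale it to lie in $y+R$. The three roots of $P$ have product $\lambda$, so $P(x_3)=0$.
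\end{proof}

\begin{proposition}\label{p:alignedthree}
Let $V$ be a $3$-system with $t>q/2$ blocks, all aligned on $R$, and suppose $L_i\not\subseteq R$ for all $i$. Then $V$ is LRS, and one of $n_0,n_\infty$ has radical $R$.
\end{proposition}

\begin{proof}
Since $\dim X_i(R)\ge3$ and no member of the pencil vanishes on a hyperplane, each $D_i|_R$ is hyperbolic or a cone. These members are distinct, because a combination of two determinants has rank at least $4$ and so is not in $Q(V/R)$.

In type (i), Lemma~\ref{l:product} gives $Y=\ker\alpha\cup\ker\beta$. One of $\alpha,\beta$ is thus zero and the other is bijective. Now~\eqref{eq:cubic} gives a presentation, after division by $-x$ if $\beta=0$.

In type (ii), we have $q/2<t\le h+c=(q-1+c)/2$. So $c=2$, $q$ is odd, and all cones and hyperbolic members come from blocks. Place the cones at $x=0,1$ and the norm form at $\infty$, so that the pencil is $N(r)+e_0xs_0^2+e_1(x-1)s_1^2$. Its hyperbolic members are indexed by $A=\{x:\chi(x(x-1))=1\}$, where $\chi$ is the quadratic character, and $|A|=(q-3)/2$.

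For a block that restricts to a cone, the vertex of the cone lies in $L_i$. After translating $r,s_0,s_1$, the members are therefore
\[N(r+x\alpha)+e_0xs_0^2+e_1(x-1)s_1^2\quad\text{modulo }Q(V/R).\]
For $x\in A$ this expression is exactly the scaled determinant, so $\alpha$ is injective. For $x=0$ the determinant has an additional term $g_0(y)$ of rank $1$. The second divided difference at $0$ and two distinct $x,x'\in A$ is $N(\alpha)+g_0/(xx')$, which is anisotropic on $Y$ by Lemma~\ref{l:cw}. Comparing discriminants gives $\chi(1+\kappa/(xx'))=1$ for a constant $\kappa\ne0$.

Fix $x'\in A$ with $\lambda=-\kappa/x'\ne1$. Then $\chi(x(x-\lambda))=1$ for all other $x\in A$. Since $\sum_x\chi((x-a)(x-b))=-1$ for $a\ne b$, we obtain
\[2(q-5)\le\sum_{x\in\Fq}\bigl(1+\chi(x(x-1))\bigr)\bigl(1+\chi(x(x-\lambda))\bigr)=q-3-\chi(\lambda).\]
This forces $q\le8$, a contradiction.
\end{proof}

\begin{lemma}\label{l:alignedfour}
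Let $V$ be a $4$-system and $I$ a set of blocks aligned on $R$, with $R\ne L_i$ for $i\in I$. Then the forms $D_i|_R$ for $i\in I$ are distinct hyperbolic members of the pencil, and $(\alpha,\beta)$ is bijective. Every norm form in $\Lambda_I$ is a multiple of $N(\alpha)$ or a form in $\beta$ alone.
\end{lemma}

\begin{proof}
No non-trivial combination of one or two of these determinants lies in $Q(V/R)$. So any three of them have a combination in $Q(V/R)$ with non-zero coefficients. A vector of $R\cap L_i$ then lies in the radical of a combination of two other determinants, and so is zero. This proves the first two claims.

Let $n\in\Lambda_I$ be a norm form. If $n|_R\ne0$, then up to scaling and modulo $Q(V/R)$ it is $E(\infty)$, or it is $E(0)$ in type (i). Such a form vanishes on the $r$-axis or the $s$-axis, respectively, but does not have that axis in its radical. This is impossible for a norm form. Hence $n|_R=0$, and $n=cN(\alpha)+g'(\beta)$ by~\eqref{eq:normal}. Since $n$ has rank $2$, one summand is zero.
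\end{proof}

\subsection{A common radical}

In the rest of this section, $V$ is a $4$-system with $t\ge(q+3)/2$ blocks. Five blocks are \textbf{exceptional} if four of them are aligned on the kernel of the fifth.

\begin{lemma}\label{l:five}
Let $J$ be a non-exceptional set of five blocks with independent determinants. For each $a\in J$ choose a norm form $n_a\in\Lambda_{J\setminus a}$. Then three of the $n_a$ have the same radical $V_0$. Moreover, $\dim(\Lambda_J\cap Q(V/V_0))\ge2$, and $D_a\in\Lambda_{J\setminus a}+Q(V/V_0)$ for each $a\in J$.
\end{lemma}

\begin{proof}
Each $n_a$ involves all four determinants of $J\setminus a$. So the $n_a$ are pairwise non-proportional, and the last two claims follow from the first.

Suppose the $n_a$ are independent. Write $D_i$ in terms of them, with non-zero coefficients on $J_i\subseteq J$. Let $S_a,W_i\subseteq V^*$ be the annihilators of $\rad n_a$ and $L_i$. Then $W_i\oplus W_j=V^*$ for $i\neq j$, and $W_i\subseteq\sum_{a\in J_i}S_a$. By Lemma~\ref{l:witt} this last sum has dimension at most $2\lfloor|J_i|/2\rfloor+2$. Hence $2\le|J_i|\le4$, and the sum equals $W_i$ if $|J_i|\le3$.

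Call $a$ \emph{free} if $S_a$ meets the sum of the other four spaces trivially. We have three facts.
\begin{itemize}
\item At most three indices are free, since otherwise the five spaces would be independent.
\item A free index lies outside at most one $J_i$, since $W_i+W_j=V^*$.
\item If $|J_i|\ge3$, every $a\notin J_i$ is free, since the other four spaces span at most $6$ dimensions.
\end{itemize}
If no index is free, the $J_i$ are five disjoint pairs in $J$, which is absurd. If $a$ is free, it lies in at least four of the $J_i$, and at most one of these has size at most $3$. Three of them therefore have size $4$ and omit three further distinct free indices, a contradiction.

So there is a minimal relation among the $n_a$, with $j\ge3$ terms. If $j=3$, Lemma~\ref{l:witt} gives the claim. If $j\in\{4,5\}$, the same lemma shows that the radicals involved contain a common $4$-space $R$. Then $\dim(\Lambda_J\cap Q(V/R))\ge3$, so $J$ is aligned on $R$. As $J$ is not exceptional, Lemma~\ref{l:alignedfour} applies, and at least four of the $n_a$ are forms in $\beta$.
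\end{proof}

\begin{lemma}\label{l:noexc}
No five blocks of $V$ are exceptional.
\end{lemma}

\begin{proof}
Suppose a set $J$ of four blocks is aligned on $R=L_e$, where $e\notin J$, and let $i\notin J\cup\{e\}$.

We first show that $J\cup\{i\}$ is not exceptional. Otherwise three blocks of $J$, say $1,2,3$, have combinations
\[G=\sum_l\gamma_lD_l\in Q(V/L_e),\qquad G'=\sum_l\mu_l\gamma_lD_l\in Q(V/L_{e'}),\]
with non-zero coefficients and $e'\notin\{1,2,3,e\}$. Embed $V$ in $M^3$ by these three blocks, and equip $M^3$ with the form $\sum_l\gamma_l\det$. The $4$-space $V^\perp$ equals $L_e$. It also equals the image of $L_{e'}$ under blockwise multiplication by the $\mu_l$. Since $G'$ vanishes on $L_{e'}$, the form $\sum_l\mu_l^{-1}\gamma_lD_l$ vanishes on $L_e$, as does $G$. Any two of $D_1,D_2,D_3$ are independent on $L_e$, so the $\mu_l$ are equal. Then $\rad G\supseteq L_e+L_{e'}=V$, which is false.

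By Lemma~\ref{l:five}, either $D_i\in\Lambda_J$, or $D_i\in\Lambda_J+Q(V/V_0)$ where $V_0$ is the radical of a norm form in $\Lambda_J$. Lemma~\ref{l:alignedfour} gives $V_0\supseteq R$. Thus all blocks other than $e$ are aligned on $R$.

These blocks give $t-1>(q-1)/2$ distinct hyperbolic members, so the pencil has type (i). The form $D_e$ is hyperbolic on $Y\cong K^2$. It has $(q+1)^2>2(q+1)$ projective zeros, so it has a zero with $\alpha\beta\ne0$. Lemma~\ref{l:product} now yields a non-zero vector of total corank at least $4$, a contradiction.
\end{proof}

\begin{lemma}\label{l:common}
There is a $6$-dimensional subspace $V_0$, containing no $L_i$, such that $\Lambda$ has dimension $3$ modulo $Q(V/V_0)$.
\end{lemma}

\begin{proof}
Suppose that for some four blocks $J$, all norm forms in $\Lambda_J$ have the same radical $V_0$. Lemma~\ref{l:five} then gives $\Lambda\subseteq\Lambda_J+Q(V/V_0)$.

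Otherwise, any four blocks admit norm forms with two different radicals. We claim that $\dim\Lambda=4$, so that the radical of any norm form in $\Lambda$ can serve as $V_0$. If five determinants, indexed by $J$, were independent, Lemma~\ref{l:five} would give a space $V_0$. Choosing all $n_a$ with radical different from $V_0$, it would give a second space $V_0'\neq V_0$. Put $R=V_0\cap V_0'$. If $\Lambda_J\cap Q(V/V_0)$ and $\Lambda_J\cap Q(V/V_0')$ meet trivially, then $\dim\Lambda_J|_R\le1$ and $\dim R\ge4$. If they do not, then $\dim R=5$ and $\dim\Lambda_J|_R\le2$. Both cases contradict Lemma~\ref{l:cw}.

So $\Lambda$ has dimension at most $3$ modulo $Q(V/V_0)$, and Lemma~\ref{l:cw} gives equality. If $L_e\subseteq V_0$, the other blocks would be aligned on $L_e$, contrary to Lemma~\ref{l:noexc}.
\end{proof}

\subsection{The classification}

\begin{theorem}\label{thm:four}
Let $q\ge11$. Every $4$-system with $t\ge(q+3)/2$ blocks is LRS.
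\end{theorem}

\begin{proof}
Take $V_0$ from Lemma~\ref{l:common}. Any four determinants have a non-trivial combination in $Q(V/V_0)$, so $\Lambda$ contains a norm form $n$ with radical $V_0$. We look for a second norm form.

Fix a ruling in each block. Call a line $u$ of the ruling of block $j$ \emph{good} if $L_i\cap V_u\not\subseteq V_0$ for all $i\ne j$. The spaces $L_i\cap V_u$ for two different lines span $L_i$, so each $i$ excludes at most one line. Theorem~\ref{thm:known} gives $t\le q$, so each block has at least two good lines.

Let $u$ be good. Since $D_j$ vanishes on $V_u$, the space $\Lambda|_{V_u}$ has dimension at most $2$ modulo $Q(V_u/(V_u\cap V_0))$. By Lemma~\ref{l:cw}, $\dim(V_u\cap V_0)=4$, and so $V_u+V_0=V$. By Proposition~\ref{p:alignedthree}, $V_u$ is LRS, and in particular $\dim\Lambda|_{V_u}=3$. Now $\Lambda\cap Q(V/V_0)$ restricts injectively to $V_u$, into a space of dimension $3-2=1$. Hence $\dim\Lambda=4$, and $n|_{V_u}$ is proportional to one of the forms $n_0,n_\infty$ of $V_u$. The elements of $\Lambda$ that restrict to multiples of the other one form a projective line $m_u$ through $D_j$ in $\mathrm{PG}(\Lambda)$. It contains no other $D_i$.

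Let $u,w$ be good lines in different blocks. By Lemma~\ref{l:lrs}(a), $\Lambda$ restricts on $V_u\cap V_w$ to a pencil with exactly two norm forms. Both $m_u$ and $m_w$ restrict to the one that is not proportional to $n$. They therefore lie in a common plane, and so they meet.

Choosing one good line in each block, we get pairwise intersecting lines that span $\mathrm{PG}(\Lambda)$. They are consequently concurrent, at a point $n'$ different from all $D_i$. Changing one choice does not move this point, so $n'$ serves every good line.

Apply Lemma~\ref{l:serve}(a) to two good lines of a block $l$. It gives a subspace $Z\subseteq L_l\cap\rad n'$ with $\dim Z\ge2$. For a good line $u$ in another block, $n'$ is anisotropic on $L_l\cap V_u$ by Lemma~\ref{l:lrs}(a). Hence $V=Z\oplus V_u$, and $n'$ is a norm form not proportional to $n$.

Put $R=\rad n\cap\rad n'$. Then $\Lambda$ has dimension at most $2$ modulo $Q(V/R)$, so $\dim R=4$ by Lemma~\ref{l:cw}, and all blocks are aligned on $R$. Also $R\ne L_i$, since $R\subseteq V_0$. By Lemma~\ref{l:alignedfour} the pencil has at least $t>(q-1)/2$ hyperbolic members, so it has type (i). Then~\eqref{eq:cubic} is a presentation.
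\end{proof}

\begin{remark}\label{rem:sharp}
For odd $q$ the threshold is sharp. Take the LRS $4$-system on all non-zero squares. Add a block with determinant $N(\beta)-\eta N(\alpha)$, in the notation of~\eqref{eq:cubic}, where $\eta$ is a non-square. If the new block has corank $1$, the roots of $P$ have product $\eta$, so they are not all squares. If it vanishes, $P$ has at most one non-zero root. We obtain a $4$-system with $(q+1)/2$ blocks, five of which are exceptional. It is not LRS, because an LRS system extends to $q-1$ blocks, where Lemma~\ref{l:noexc} applies.
\end{remark}

\section{Uniqueness and non-existence of MSRD codes}\label{sec:main}

We now glue shortenings to reach every dimension.

\begin{theorem}\label{thm:main}
Let $q\ge11$, and let $C\subseteq(\Fq^{2\times2})^t$ be an $\Fq$-linear MSRD code with minimum distance $d$, where $2\lfloor q/2\rfloor<d\le2t-3$. Then $C$ is equivalent to an LRS code. In particular, $t\le q-1$.
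\end{theorem}

\begin{proof}
View $C$ as a $k$-system $V$. The hypotheses give $k\ge4$ and $2t-k\ge q-1$, and they give $2t-k\ge q$ when $k$ is odd. In particular, there are enough blocks for each use of Lemma~\ref{l:lrs}(b) below.

\emph{Even $k=2\kappa$.} For $i\le\kappa$, let $R_i$ be the subspace on which all blocks $1,\dots,\kappa$ other than $i$ vanish. Then $V=R_1\oplus\dots\oplus R_\kappa$. For $2\le i\le\kappa$, the space $R_1\oplus R_i$ is a $4$-system with $t-\kappa+2\ge(q+3)/2$ blocks, so it is LRS by Theorem~\ref{thm:four}.

All these systems have $R_1$ as a shortening. By Lemma~\ref{l:lrs}(b), we may assume that they share the points $a_1,a_{\kappa+1},\dots,a_t$. Their reduced polynomials on $R_1\cong K^2$ are then proportional to one pencil $A(x)=N(r)-xN(s)$. Let $a_i$ be the point of block $i$ in $R_1\oplus R_i$.

In that presentation, $R_1=(x-a_i)K^2$ and $R_i=(x-a_1)K^2$. The map $\tau_i\colon(x-a_i)z\mapsto(x-a_1)z$ satisfies, for $p\in R_1$,
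\[D_i(\tau_ip)\propto A(a_i)(p),\qquad X_j(\tau_ip)=\frac{a_j-a_1}{a_j-a_i}X_j(p)\quad(j>\kappa).\]
These formulas also hold for $\tau_1=\mathrm{id}$. If $a_i=a_l$ for distinct $i,l\le\kappa$, then $\tau_ip-\tau_lp$ would be a non-zero word supported on two blocks whenever $p\neq 0$. So all the points are distinct. By the displayed formulas, the isomorphism
\[\sum_{i\le\kappa}\tau_ip_i\longmapsto\sum_{i\le\kappa}p_i\prod_{l\le\kappa,\ l\ne i}(x-a_l)\in\cP_k\]
is a presentation of $V$.

\emph{Odd $k\ge5$.} For every line $u$, in any block $j$, the even case shows that $V_u$ is an LRS $(k-1)$-system. Denote its polynomial by $P^u$. We proceed in three steps.

\emph{Step 1: common points and constants.} For lines $u,w$ in different blocks, apply Lemma~\ref{l:lrs}(b) to $V_u\cap V_w$. The two families of points agree on their common blocks up to a map $x\mapsto cx^{\pm1}$. Normalize the families of one line in block $1$ and one line in block $2$ so that they agree, and let them define $a_1,\dots,a_t$. A family from any other block is related to these two by the same map, since three points determine it. Further lines of blocks $1$ and $2$ are then compared with blocks $3$ and $4$. Thus all $V_u$ can be given the points $a_i$.

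Any two of the $a_i$ occur together in some $V_u$, so they are distinct. This gives $t\le q-1$, and hence $k<t$. The same gluing, applied to the reduced constants, gives $c_1,\dots,c_t\in\Fq^*$ such that, after scaling each $P^u$,
\[c_iD_i(v)=(a_i-a_j)P^u_v(a_i)\qquad\text{for all $i$ and all $v\in V_u$.}\]

\emph{Step 2: a subcode of codimension two.} For $v\in V$, let $P_v$ be the polynomial of degree less than $k$ that takes the value $c_iD_i(v)$ at $a_i$ for $i\le k$. Its coefficients are quadratic forms in $v$, and $P_v=(x-a_j)P_v^u$ on $V_u$.

A form vanishing on $V_u$ for all lines $u$ of block $j$ is a multiple of $D_j$. If this holds for two blocks, the form is zero. Consequently $P_v(a_i)=c_iD_i(v)$ for all $i$ and $v$. The same argument in the system $L_j$ shows that the derivative $P_v'(a_j)$ vanishes for $v\in L_j$. So $P_v$ vanishes at each $a_i$ to order at least $\cork X_i(v)$. Since $t>k$, we also have $P_v\ne0$ for $v\ne0$.

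The coefficient $n$ of $x^{k-1}$ in $P_v$ serves every line. By Lemma~\ref{l:serve}(b), some $n+\lambda D_1$ and $n+\lambda'D_2$ are norm forms. Their difference has rank at most $4$, so $\lambda\lambda'=0$ and $n$ is itself a norm form. Therefore
\[V'=\rad n=\{v:\deg P_v\le k-2\}\]
is a $(k-1)$-system on all $t$ blocks, and it is LRS by the even case.

Its shortening $V'\cap V_u$ is also the LRS system $\cP_{k-2}$ inside $V_u\cong\cP_{k-1}$. Applying Lemma~\ref{l:lrs}(b) for lines in two different blocks, we may present $V'$ with the points $a_i$ and with a polynomial proportional to $P$.

\emph{Step 3: the remaining two dimensions.} The space $V''=\{v:\deg P_v\le k-3\}$ corresponds to $\cP_{k-2}$ in $V'$. If $v\in V''\cap V_u$, then $v$ lies in $\cP_{k-3}$ in the presentation of $V_u$, and there we can multiply it by $x$. We obtain $v'\in V$ with $X_i(v')=a_iX_i(v)$ for all $i\ne j$.

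If also $v\in V_w$ for a line $w$ of another block, we get two such vectors. They differ in at most two blocks, so they are equal. The word $(a_iX_i(v))_i$ thus belongs to $C$. The spaces $V''\cap V_u\cap V_w$ span the $(k-2)$-system $V''$, so this holds for all $v\in V''$. Hence $C$ contains the image of $\cP_{k-1}+x\cP_{k-2}=\cP_k$ under the evaluation maps of $V'$. Comparing dimensions finishes the proof.
\end{proof}

\begin{corollary}\label{cor:length}
Let $q\ge11$ and $5\le d\le2t-3$. The space $(\Fq^{2\times2})^t$ contains an $\Fq$-linear MSRD code with minimum distance $d$ if and only if $t\le q-1$.
\end{corollary}

\begin{proof}
LRS codes give existence for $t\le q-1$. Suppose a code exists with $t\ge q$. We have $4\le k\le2t-4$, and by Theorem~\ref{thm:known} we may pass to the dual and assume $k\le t$. Then $d\ge t+1>q$, and Theorem~\ref{thm:main} gives $t\le q-1$, a contradiction.
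\end{proof}

\begin{corollary}\label{cor:unique}
Let $q\ge11$, $t=q-1$ and $5\le d\le2t-3$, with $d\ne q$ if $q$ is even. Then every $\Fq$-linear MSRD code in $(\Fq^{2\times2})^t$ with minimum distance $d$ is equivalent to an LRS code.
\end{corollary}

\begin{proof}
The dual has minimum distance $2q-d$, so Theorem~\ref{thm:main} applies to the code or to its dual. The dual of an LRS code is equivalent to an LRS code~\cite{MPK}.
\end{proof}

\section{Concluding remarks}\label{sec:end}

For $\Fq$-linear codes with $2\times2$ blocks and $5\le d\le2t-3$, only finitely many parameter sets remain undecided. By Corollary~\ref{cor:length} and Theorem~\ref{thm:known}, they have $q\in\{4,5,7,8,9\}$ and $q\le t\le2q-3$.

For $d\in\{3,2t-1\}$ the bound $t\le q-1$ is already known. Uniqueness should not be expected there, since the hyperbolic fibrations arising from $q$-clans~\cite{BEP} give $2$-systems with $q-1$ blocks. For $d\in\{4,2t-2\}$ we have not decided whether the bound $t\le q$ can be attained when $q\ge11$. It is attained for $q=3$ by~\cite[Theorem 6.18]{AZ}.

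Our arguments use both the linearity of the code and the fact that the determinant is quadratic, so they do not cover non-linear codes or larger blocks. It would be interesting to know whether semidefinite bounds stronger than that of~\cite{AKPZ} can exclude non-linear MSRD codes in the range $q\le t\le2q-3$.

\end{document}
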